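# The Cost of Recursion through Number Restrictions in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

In description logics with fixpoints, a recursive definition may constrain how many successors of an individual belong to the concept being defined. De Giacomo and Lenzerini eliminate such number restrictions from $\mu\mathcal{ALCQ}$ by arranging successors in a chain and translating concepts into the deterministic modal mu-calculus. Their size bound assumes that numbers are written in unary. We prove that this assumption is necessary for every translation that preserves truth on the encoded trees. Over the chain encoding, the concept $\nu X.(\geq n\,R.X)$, of binary length $O(\log n)$, requires exactly $n$ fixpoint equations. The lower bound holds for every encoding that attaches the successors, once each, to a deterministic tree depending only on their number. If the target logic has inverse roles, the bound becomes $\Omega(\sqrt n)$, which is again optimal for chains. The cost is due to recursion, since $(\geq n\,R.A)$ has a translation of length $O(\log^2 n)$ over chains. As a consequence, there are monotonic definitions of length $O(\log^2 n)$ whose greatest fixpoints require $\mu\mathcal{ALCQ}$ concepts of length $\Omega(n)$.

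## 1. Introduction

Class-based formalisms commonly offer both recursion and cardinality constraints. Recursion describes structures of unbounded depth, while cardinality constraints say how many objects of a given kind are linked to an individual. The description logic $\mu\mathcal{ALCQ}$ (De Giacomo & Lenzerini, 1997) lets the two interact freely. For example, the concept

$$D_n \;=\; \nu X.(\geq n\,R.X)$$

denotes the largest class each of whose members has at least $n$ successors in the class.

De Giacomo and Lenzerini reason in this logic by removing the cardinality constraints. Following Parikh (1981), they link each node of a tree model to its first child and to its next sibling. A number restriction then becomes a formula that counts along a chain of siblings. The translation of a concept holds in the encoded tree exactly when the concept holds in the original one. Their Theorem 8 bounds its size under the assumption that numbers are coded in unary.

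There is reason to hope that this assumption could be dropped. Satisfiability remains in EXPTIME with binary numbers (Kupferman, Sattler, & Vardi, 2002), and short mu-calculus formulae can count very far along a chain. Such counters test their argument both positively and negatively, so they cannot simply be put under a fixpoint. However, a translation need not treat the body of a fixpoint separately, or contain any variable corresponding to $X$. It might define $D_n$ and its complement together, by mutual least and greatest fixpoints.

We show that no such device helps. Over the sibling encoding, the least number of equations expressing $D_n$ is exactly $n$. Balanced trees, or any other deterministic trees that depend only on the number of children and carry each child once, do no better. Nor do inverse roles give a polynomial translation: with them, a system of $k$ equations with $d$ priorities must satisfy $4kd+2\geq n$. These bounds concern translations that preserve truth on encoded trees. They do not apply to reductions that preserve only satisfiability.

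The result also bears on the design of $\mu\mathcal{ALCQ}$. Fixpoint semantics needs a definition to be monotonic, whereas the syntax of the logic asks it to be positive. We show that the stronger requirement can increase the length of a definition from $O(\log^2 n)$ to $\Omega(n)$.

Section 2 fixes the notions of encoding, system of equations, and open game. Section 3 gives the upper bounds. Section 4 derives a condition on finite contexts that every translation of $D_n$ must satisfy, and Section 5 obtains the lower bounds from it. Section 6 discusses earlier work and two open problems.

## 2. Preliminaries

We assume the syntax and semantics of $\mu\mathcal{ALCQ}$ and of the modal mu-calculus, as given in (De Giacomo & Lenzerini, 1997). In measuring length, a variable counts as one symbol. Throughout, $n\geq 2$.

### 2.1 Trees and Encodings

By a *tree* we mean an ordered tree with finitely many distinct subtrees, in which every node has a finite, nonzero number of children. Trees are thus unfoldings of finite interpretations, with $R$ as the child relation. We write $(t_1,\dots,t_m)$ for the tree with immediate subtrees $t_1,\dots,t_m$. A tree is *good* if its root belongs to $D_n$, and *bad* otherwise. The infinite path is an example of a bad tree.

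An *encoding* consists of a finite set of roles, containing $R$, and of a *gadget* $\Gamma_m$ for each $m\geq 1$. The gadget is a finite tree-shaped structure with $m$ numbered dangling $R$-edges, called *ports*. Each of its nodes has at most one outgoing edge per role, ports included, and may be labeled by atomic concepts. We write $\beta$ for the number of roles. An encoding may depend on $n$.

For $t=(t_1,\dots,t_m)$, the structure $\hat t$ is a copy of $\Gamma_m$ whose $i$-th port leads to the top node of $\hat t_i$. The structure $enc(t)$ consists of a root with an $R$-edge to the top node of $\hat t$.

In the *sibling encoding*, $\Gamma_m$ is a chain of $m$ nodes linked by a role $S$, with one port at each node. Then $enc(t)$ has the same nodes as $t$, with $R$ leading to the first child and $S$ to the next sibling. This is the encoding of De Giacomo and Lenzerini, who write $R_{new}$ for $S$.

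### 2.2 Systems of Equations

A *system* has a finite set $Q$ of variables, one of them initial. Each $q\in Q$ has a natural number as its *priority*, and an equation $q=\varphi_q$. The right-hand side is built by $\wedge$ and $\vee$ from

$$\top,\quad \bot,\quad A,\quad \neg A,\quad q',\quad \langle a\rangle q',\quad [a]q',\quad \langle a\rangle\top,\quad [a]\bot .$$

In a *one-way* system, $a$ is a role. In a *two-way* system, it may also be an inverse role. We write $k=|Q|$, $P$ for the set of priorities, and $d=|P|\leq k$.

The semantics is given by the usual evaluation game. From position $(v,q)$, where $v$ is a node, the players evaluate $\varphi_q$ at $v$. Eve resolves disjunctions and diamonds, and Adam resolves conjunctions and boxes. Constants and literals end the play according to their truth value, and a player who cannot move loses. Position $(v,q)$ has the priority of $q$. All auxiliary positions, here and below, have priority $\min P$ unless stated otherwise. Eve wins an infinite play if the largest priority seen infinitely often is even.

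The system *accepts* $t$ if Eve wins on $enc(t)$ from the root and the initial variable. It *expresses* $D_n$ if it accepts exactly the good trees. Dualizing the equations and adding 1 to the priorities complements a system without changing $k$ or $d$.

Every mu-calculus formula is equivalent to a system whose number of variables is linear in the length of the formula, and even in the size of its Fischer-Ladner closure (Kupke, Marti, & Venema, 2020). The same construction applies with inverse roles. Lower bounds on $k$ therefore allow for shared subformulae and mutual fixpoints, and they do not charge for the size of the right-hand sides.

We use the following standard result (Emerson & Jutla, 1991; Zielonka, 1998).

**Theorem 1** *In a parity game with finitely many priorities, every position is winning for one of the players, and each player has a positional strategy that wins from all of that player's winning positions.*

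### 2.3 Open Games

An *open game* is a parity game with some distinguished positions, called *entries*, and some dangling moves, called *exits*. Entries and exits have names, and several exits may share a name. A play that takes an exit named $x$ stops with *outcome* $(p,x)$, where $p\in P$ is the largest priority it has met. A player *forces* a set $O$ of outcomes from an entry if that player has a strategy under which every play either has its outcome in $O$, or takes no exit and is won by that player.

For games with the same entry names, $G\leq G'$ means that whatever Eve forces from an entry of $G$, she also forces from the corresponding entry of $G'$. We write $G\equiv G'$ if both inequalities hold. For fixed finite sets of names, $\equiv$ has finitely many classes.

Apply Theorem 1 to the game that also records the largest priority met so far. It shows that Eve forces $O$ if and only if Adam does not force the complement of $O$. Hence exchanging the players reverses $\leq$.

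An *assembly* is built from a possibly infinite family of open games, its *pieces*, by connecting some exits to entries. A connected exit is given the name of the entry to which it leads, and unconnected exits bear other names. Entries of different pieces may share a name.

**Lemma 2** *Let $G$ and $G'$ be assemblies. Suppose that, for all equally named entries $v$ of a piece of $G$ and $v'$ of a piece of $G'$, whatever Eve forces from $v$ within its piece she also forces from $v'$ within its piece. Then, for all such $v$ and $v'$, whatever she forces from $v$ in $G$ she also forces from $v'$ in $G'$.*

**Proof** Let $\sigma$ force $O$ from $v$ in $G$. While playing in $G'$, Eve maintains a shadow play of $G$ that follows $\sigma$. Whenever she enters a piece, the shadow play is at an equally named entry. Let $O'$ be the set of outcomes, within the current piece of $G$, of the continuations of the shadow play under $\sigma$. Then $\sigma$ forces $O'$ in that piece, so Eve can force $O'$ in her current piece of $G'$. If she leaves it, she extends the shadow play by a continuation with the same outcome.

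If the real play remains in one piece, she wins it. Otherwise, corresponding passages of the two plays have the same largest priority. The plays therefore have the same outcome or, if infinite, the same winner. □

In particular, replacing parts of a game by larger parts yields a larger game.

For a set $O$ of outcomes and $p\in P$, let $val(G,O,p)$ be the set of names of the entries from which Eve forces

$$\{(p',x)\mid(\max(p,p'),x)\in O\}.$$

These are the entries from which she achieves $O$ if $p$ has already been met. Suppose that $G$ consists of a front part, from which plays may pass into games $G_1,\dots,G_r$ and never come back. Entering $G_i$ is then safe for Eve exactly at the entries in $val(G_i,O,p')$, where $p'$ is the maximum of $p$ and the priorities met in the front part. Thus, for a fixed front part and a fixed $O$:

$$val(G,O,p)\text{ is a monotonic function of the sets } val(G_i,O,p')\text{ with } p'\geq p. \tag{1}$$

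## 3. Counting with and without Recursion

A number restriction alone is cheap to express along a chain. We use the familiar technique of counting modulo small primes.

**Theorem 3** *There is a $\mu\mathcal{ALCQ}$ concept $F_n(X)$ of length $O(\log^2 n)$ with the following meaning in every interpretation: an individual belongs to $F_n(X)$ if and only if it has exactly one $R$-successor, the $S$-edges reachable from that successor form a finite chain, and at least $n$ elements of the chain belong to $X$.*

**Proof** The conditions on the shape of the chain are expressed by

$$chain \;=\; (\leq 1\,R.\top)\sqcap\forall R.\mu Z.((\leq 1\,S.\top)\sqcap\forall S.Z).$$

For a prime $p$, let $\mathsf Q_i$ be $\forall$ if $i\equiv n \pmod p$, and $\exists$ otherwise. Put $M_{p,p}=Z_0$ and, for $0\leq i<p$,

$$M_{p,i}\;=\;\mu Z_i.\big((\neg X\sqcap \mathsf Q_iS.Z_i)\sqcup(X\sqcap \mathsf Q_{i+1}S.M_{p,i+1})\big).$$

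The concept $M_{p,0}$ has length $O(p)$. For an element $z$ of a finite chain, let $c(z)$ be the number of elements of $X$ from $z$ onwards. By induction from the end of the chain, the subconcept $M_{p,i}$ of $M_{p,0}$ holds at $z$ exactly when $i+c(z)\equiv n\pmod p$.

By Chebyshev's estimate, there is $y=O(\log n)$ such that the product of the primes $p\leq y$ exceeds $n$. Define

$$F_n(X)\;=\;chain\sqcap\exists R.\mu Z.\big(\exists S.Z\sqcup \textstyle\mathop{\sqcap}_{p\leq y}M_{p,0}\big).$$

If $c(z)$ is congruent to $n$ modulo all these primes, then $c(z)\geq n$. Conversely, if the chain contains at least $n$ elements of $X$, then $c(z)=n$ for some $z$. □

On sibling encodings, $chain$ is always true. Omitting it from $F_n(A)$ gives a mu-calculus translation of $(\geq n\,R.A)$ of length $O(\log^2 n)$. Although $F_n(X)$ is monotonic, it contains $\neg X$, so $\nu X.F_n(X)$ is not a legal concept. The following expressions for $D_n$ are much larger.

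**Theorem 4** *Over the sibling encoding, $D_n$ is expressed by a one-way system with $n$ variables. For every $1\leq b\leq n$, it is also expressed by a two-way system with $O(n/b+b)$ variables and $O(b)$ priorities.*

**Proof** For the first claim, take priority 0 throughout, initial variable $Y_1$, and the equations

$$Y_1=\langle R\rangle Y_n\vee\langle S\rangle Y_1,\qquad Y_j=(\langle R\rangle Y_n\wedge\langle S\rangle Y_{j-1})\vee\langle S\rangle Y_j\quad(1<j\leq n).$$

This is essentially the translation of De Giacomo and Lenzerini. In any solution, $Y_j$ says that at least $j$ nodes in the rest of the chain satisfy $X=\langle R\rangle Y_n$. Solutions thus correspond, preserving inclusion, to fixpoints of $X=(\geq n\,R.X)$. The system denotes the greatest solution, and $Y_1$ coincides with $X$ at the root.

For the second claim, write $n=ab+r$ with $0\leq r<b$. To show that a node is good, Eve walks along its children and marks distinct ones, losing if she runs out of children. Whenever she marks a child, Adam may descend and ask her to show that this child is good. Doing so has priority $2b$. After $r$ initial marks, she proceeds in rounds of $a$ marks. At the end of each round she announces a number $j\in\{1,\dots,b\}$, and Adam responds in one of two ways.

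- He accepts. If $j=b$, Eve wins. Otherwise priority $2j$ is seen, $j$ is forgotten, and the next round begins.
- He disputes, which is allowed if $j>1$. Priority $2j-3$ is seen, the play returns to the first child along the inverse of $S$, and the walk restarts.

All other moves have priority 0. This game is described by $O(a+b+r)$ equations.

At a good node, Eve marks good children and announces $1,2,3,\dots$ in order. A walk that ends by disputing $j$ then has largest priority $2j-2$. She therefore wins whether or not Adam descends infinitely often.

Give each bad node as its rank the stage at which it leaves the greatest-fixpoint iteration. All but at most $n-1$ of its children are bad and have smaller rank, and Adam descends as soon as one of these is marked. He disputes exactly when $j>i+1$, where $i$ is the largest number accepted in the current walk, initially 0. Thus $i$ never exceeds the number of completed rounds, and Eve cannot get $b$ accepted. Each disputed walk has the odd largest priority $2j-3>2i$. Since he descends only finitely often, Adam wins. □

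## 4. What a Translation Must Distinguish

Fix an encoding and a system, one-way or two-way, that expresses $D_n$. In this section and the next we replace the system by its dual, so that *it accepts exactly the bad trees*.

For a tree $t$, let $G(t)$ be the part of the evaluation game played on $\hat t$. Its entries are the positions $(v,q)$ at the top node, named by $q$. Its exits are the moves that leave $\hat t$ upwards, named by the variable reached. For a one-way system there are no such exits.

### 4.1 Contexts

A *context* is a finite expression that is either a hole $\Box$, a bad tree, or a tuple $(K_1,\dots,K_m)$ of contexts. We write $K[t]$ and $K[K']$ for the results of filling all holes of $K$ with $t$ and with $K'$.

We divide contexts into *transparent* and *blocking* ones. The hole is transparent, and a bad tree is blocking. A tuple is transparent if at least $n$ of its components are, and blocking otherwise. By induction:

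$$K[t]\text{ is good if and only if } K \text{ is transparent and } t \text{ is good.}$$

It follows that $K[K']$ is transparent exactly when both $K$ and $K'$ are.

For $K\neq\Box$, let $K^\omega$ be the unique tree with $K^\omega=K[K^\omega]$. If $K$ is blocking, then $K^\omega$ is bad. If $K$ is transparent, then $K^\omega$ is good, because the roots of the copies of transparent subcontexts form a post-fixpoint of $(\geq n\,R.X)$.

Our first step is to find a transparent context that hides all differences between bad trees.

**Lemma 5** *There are a transparent context $J\neq\Box$ and a bad tree $t_0$ such that $G(J[t])\equiv G(t_0)$ for every bad tree $t$.*

**Proof** Call the class of $G(t)$ the *type* of $t$, and let $\ell$ be the number of types. By Lemma 2, the type of $K[t]$ depends only on $K$ and the type of $t$. Choose a transparent $J\neq\Box$ for which the trees $J[t]$, with $t$ bad, have as few types as possible.

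Suppose that two of these trees, $t_1$ and $t_2$, have different types. Both are bad. For $0\leq j\leq\ell$, form the tuple of $jn$ copies of $t_1$ followed by $(\ell-j)n$ copies of $t_2$. Two of these tuples, with indices $j<j'$, have the same type. Let $K$ be obtained by putting holes in the $(j'-j)n$ places where they differ. Then $K$ is transparent, and $K[t_1]$ and $K[t_2]$ have the same type. So $K[J]$ yields fewer types than $J$, a contradiction.

We can therefore take $t_0=J[t]$ for any bad $t$. □

### 4.2 Closing the Recursion

We next define an open game $H$ that stands for a recursive occurrence of a tree with the type of $t_0$. At entry $q$, Eve chooses a set $B\subseteq P\times Q$ that she can force from $q$ in $G(t_0)$. If there is none, she loses. Adam then does one of two things.

- He picks $(p,q')\in B$. The play meets priority $p$ and takes the upward exit $q'$.
- He takes a new exit named $(q,B)$. We call this a *dive*.

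For a one-way system we allow only $B=\emptyset$, so that the only exits are dives.

If Eve forces $O$ in $H$ by choosing $B$, then $B\subseteq O$. Hence

$$H\leq G(t_0). \tag{2}$$

This inequality will take the place of a positivity assumption on the translation.

For a context $K$, let $G(K)$ be the evaluation game on the encoding of $K$, with a copy of $H$ at each hole. In particular $G(\Box)=H$. The exits of $G(K)$ are the upward exits at its top and the dives.

**Theorem 6** *There are no blocking context $N$ and transparent context $T$ with $G(N)\leq G(T)$.*

**Proof** Suppose there are. Put $K=J[N]$ and $K'=J[T]$, so that $G(K)\leq G(K')$ by Lemma 2. The tree $t=K^\omega$ is bad, and $t'=(K')^\omega$ is good. Since $t=J[N[t]]$ and $N[t]$ is bad, Lemma 5 gives $G(t)\equiv G(t_0)$. Let $\sigma$ be a positional winning strategy for Eve on $enc(t)$. We obtain a contradiction by showing that she also wins on $enc(t')$.

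*Local strategies.* The structure $\hat t$ is made of copies of the encoding of $K$. Call their top nodes *joints*. The substructure at any joint is again $\hat t$. Call $(u,q)$ *live* if $u$ is a joint and some play following $\sigma$ reaches $(u,q)$. For such a position, let $B(u,q)$ be the set of outcomes with which plays following $\sigma$ from $(u,q)$ first leave the substructure at $u$. Then $\sigma$ forces $B(u,q)$ from $q$ in $G(t)$, so this set is a legal choice in $H$.

For each live $(u,q)$, define a strategy in $G(K)$ from $q$. Eve follows $\sigma$ in the copy of $K$ at $u$. On entering, with variable $q'$, the hole that corresponds to a joint $u'$, she chooses $B(u',q')$. Whenever Adam picks an element of this set, his move can be replaced by an excursion below $u'$ that follows $\sigma$ and has that outcome. Since $\sigma$ is positional, every play expands in this way into a play following $\sigma$. Thus the positions $(u',q')$ encountered are live, and Eve wins all plays that take no exit.

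Let $O(u,q)$ be the set of outcomes of this strategy. It has two properties.

(a) Its upward outcomes belong to $B(u,q)$.

(b) For each dive outcome $(p,(q',B))$ in it, there is a live $(u',q')$ with $B=B(u',q')$, and a path following $\sigma$ from $(u,q)$ to $(u',q')$ whose largest priority, excluding the last position, is $p$.

Since $G(K)\leq G(K')$, Eve has a strategy $\tau_{u,q}$ that forces $O(u,q)$ from $q$ in $G(K')$.

*The strategy on $enc(t')$.* Eve uses these strategies as recursive procedures. At the root she follows $\sigma$. When the play moves down from the root with variable $q$, she calls $\tau_{u_0,q}$, where $u_0$ is the topmost joint of $\hat t$.

Suppose that, during a call of $\tau_{u,q}$, the play enters a hole of the current copy of $K'$ with variable $q'$. The strategy prescribes a set $B$. As Adam could now dive, $(p,(q',B))$ belongs to $O(u,q)$, where $p$ is the largest priority met since the call began. Eve picks $u'$ as in (b), suspends $\tau_{u,q}$, and calls $\tau_{u',q'}$ in the copy of $K'$ below the hole.

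If the play comes back up, the new call returns. By (a), its outcome belongs to $B(u',q')=B$. Eve resumes $\tau_{u,q}$ as if Adam had picked that outcome in $H$. By induction on the nesting of returned calls, the priority recorded for such a call is the largest priority actually met during it.

*The strategy is winning.* Every maximal play falls under one of three cases.

1. All calls return. Replace each outermost call by an excursion following $\sigma$ with the same outcome. This gives a play following $\sigma$ with the same winner.
2. There is an innermost call that never returns. This call describes a play of $G(K')$ that follows some $\tau_{u,q}$ and takes no exit. Eve wins that play, and hence the real one.
3. Infinitely many nested calls never return. By (b), the part of the play between the beginnings of two consecutive such calls is matched by a path following $\sigma$ with the same largest priority. These paths concatenate to an infinite play following $\sigma$ from a live position.

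In each case Eve wins. So the system accepts the good tree $t'$, a contradiction. □

## 5. Lower Bounds

It remains to show that a small system confuses some blocking context with a transparent one. We treat one-way systems first, and then add inverse roles.

### 5.1 Translations without Inverse Roles

**Theorem 7** *Over any encoding, every one-way system expressing $D_n$ has at least $n$ variables. Over the sibling encoding, the minimum is exactly $n$.*

**Proof** Assume $k<n$. Consider the pairs $(N,T)$ where $N$ is blocking, $T$ is transparent, and $G(T)\leq G(N)$. By (2), $(t_0,\Box)$ is such a pair. Say that two games *agree at* $(O,p)$ if their sets $val(\cdot,O,p')$ coincide for all $p'\geq p$. There are finitely many $(O,p)$. Choose $(N,T)$ so that $G(N)$ and $G(T)$ agree at as many of them as possible.

By Theorem 6, they do not agree everywhere. Fix an $O$ for which they differ, and take the largest $p$ with

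$$val(G(N),O,p)\neq val(G(T),O,p).$$

Let $m=(\beta+1)n$, and let $v$ be a deepest node of $\Gamma_m$ whose subtree contains at least $n$ ports. Each edge leaving $v$ is a port or leads to fewer than $n$ ports. So the subtree at $v$ contains at most $\beta n$ ports, and at least $n$ ports lie outside it.

For $0\leq j\leq n$, let $G_j$ be the game on the subtree at $v$, with $T$ attached to its first $j$ ports and $N$ to its other ports. Since $G(T)\leq G(N)$,

$$Q\supseteq val(G_0,O,p)\supseteq val(G_1,O,p)\supseteq\dots\supseteq val(G_n,O,p).$$

As $k<n$, there is $j<n$ for which the sets at $j$ and $j+1$ are equal. For $p'>p$, the corresponding sets are equal by (1) and the choice of $p$. Thus $G_j$ and $G_{j+1}$ agree at $(O,p)$.

Now attach $T$ to exactly $n-1-j$ ports outside the subtree at $v$, and $N$ to the remaining outside ports. Filling the inside ports as in $G_j$ gives a context $N'$ with $n-1$ transparent components. Filling them as in $G_{j+1}$ gives a context $T'$ with $n$ transparent components. So $N'$ is blocking, $T'$ is transparent, and $G(T')\leq G(N')$ by Lemma 2.

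By (1), applied at the ports, $G(N')$ and $G(T')$ agree wherever $G(N)$ and $G(T)$ do. By (1), applied at $v$ and at the outside ports, they also agree at $(O,p)$. This contradicts the choice of $(N,T)$.

The matching upper bound is in Theorem 4. □

### 5.2 Translations with Inverse Roles

A two-way play may cross an edge many times, so we cannot apply (1) directly. We shall instead compare long rows of similar games.

A *segment* is an open game with a left and a right side. On each side it has entries and exits named by $Q$, and it may also have dives. The product $fg$ joins the right side of $f$ to the left side of $g$, connecting exits to entries in both directions. The product is associative and, by Lemma 2, monotonic.

**Lemma 8** *Let $e$ and $g$ be segments with $ee\equiv e$ and $ege\equiv g$, such that $e\leq g$ or $g\leq e$. Then $g^m\equiv g^{m+1}$ for all $m\geq 4kd+2$.*

**Proof** Exchanging the players if necessary, assume $e\leq g$. Since $eg\equiv ge\equiv g$, we have $g^m\equiv g^me\leq g^{m+1}$. Put $s=2kd+1$. It suffices to prove $g^M\leq g^{2s}$ for all $M\geq1$.

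We work with the row

$$W_m=e\,(ee)\,g\,(ee)\,g\cdots g\,(ee)\,e,$$

which has $m$ factors $g$ and is equivalent to $g^m$. Call the factors outside parentheses *posts*, numbered $0,\dots,m+1$. Posts $0$ and $m+1$ are *outer*, and the others are *inner*. The midpoint of the pair $ee$ between posts $c$ and $c+1$ is *cut* $c$. A *crossing* of a cut is given by a variable and a direction, so there are $2k$ crossings.

*Steps.* Suppose that a play has just crossed cut $c$, and select posts $i\leq c<j$. A *step* runs until the play enters post $i$ or post $j$, and then on until it next crosses a cut. At that point the play has either *passed* the post or *bounced* off it. A step also ends if the play takes an exit of the row.

For the nearest posts, $i=c$ and $j=c+1$, a step is an open game $U(\lambda,\rho)$ that depends only on the kinds $\lambda,\rho\in\{\text{inner},\text{outer}\}$ of the two posts. Its exits at cuts record which post was entered, whether it was passed, and the final crossing.

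For more distant posts of the same kinds, only the first part of the step changes. On each side of cut $c$, the single factor $e$ is replaced by a product of factors $e$ and $g$, which is $\geq e$. By Lemma 2:

$$\text{every step with posts of kinds }\lambda,\rho\text{ is }\geq U(\lambda,\rho). \tag{3}$$

*Phases.* A *right phase* is a sequence of steps up to and including the first one that enters its left post. *Left phases* are defined symmetrically. A play entering the row from the left first runs until it crosses cut 0. It then goes through alternating phases, beginning with a left one. Plays entering from the right are divided symmetrically.

We name the entry of a phase by its direction, its initial crossing, and the kind of the post entered just before it. Note that a right phase that follows an outer post starts at the last cut.

*Ideal right phases.* Define open games $V_0,V_1,\dots$, with the crossings as entries.

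- In $V_0$, Eve chooses $\lambda$, and $U(\lambda,\text{outer})$ is played. A bounce off the right post leads back to $V_0$.
- In $V_{r+1}$, Eve may move to $V_r$, keeping the same crossing. Otherwise she chooses $\lambda$, and $U(\lambda,\text{inner})$ is played. A bounce off the right post leads back to $V_{r+1}$, and passing that post leads to $V_r$.

A step that enters the left post and ends at a cut gives an exit, named as the entry of the ensuing left phase. Exits of the row keep their names.

Eve's option to move on shows that $V_r\leq V_{r+1}$. Moreover, $V_{r+1}$ consists of a front part independent of $r$, followed by $V_r$. For a fixed $O$, the sets

$$\{(p,a)\mid p\in P,\ a\in val(V_r,O,p)\}$$

therefore increase with $r$, and by (1) each is obtained from the preceding one by the same function. They lie in a set with $2kd$ elements, so they are constant from $r=2kd=s-1$ on. Hence

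$$V_r\leq V_{s-1}\quad\text{for all } r. \tag{4}$$

*The long row.* Divide the plays of $W_M$ into steps using nearest posts. A right phase starting at cut $c$ is $\leq V_{M-c}$: in the latter game Eve can decline to move on, and choose $\lambda$ as dictated by the current cut. So a right phase of $W_M$ is $\leq V_0$ if it follows an outer post. By (4), it is $\leq V_{s-1}$ if it follows an inner post.

*The short row.* In $W_{2s}$, we let Eve select the posts before each step. This only changes how plays are divided, so any resulting strategy is an ordinary strategy in $W_{2s}$.

During a right phase she keeps a counter $r$ such that the current cut $c$ satisfies $s\leq c\leq 2s-r$. She may decrease the counter before a step. She selects $2s+1-r$ as the right post, and either $s$ or $0$ as the left post. Passing the right post decreases $r$ by one, and bouncing off it leaves $r$ unchanged. Both preserve the condition on $c$. By (3) and Lemma 2, a phase begun with counter $r$ is $\geq V_r$.

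Left phases are organized symmetrically. They use $r\leq c\leq s$, left post $r$, and right post $s+1$ or $2s+1$. Consequently, a right phase that follows an inner post starts at cut $s$ or $s+1$, and Eve can begin it with $r=s-1$. One that follows an outer post starts at cut $2s$, and she begins it with $r=0$.

Thus each right phase of $W_M$ is dominated by each equally named right phase of $W_{2s}$. The symmetric argument applies to left phases, and the initial passages are the same in both rows. Lemma 2, with these as pieces, gives $W_M\leq W_{2s}$. □

**Theorem 9** *Over any encoding, every two-way system with $k$ variables and $d$ priorities that expresses $D_n$ satisfies $4kd+2\geq n$. In particular, $k\geq\frac12\sqrt{n-2}$. Over the sibling encoding, the minimum number of variables is $\Theta(\sqrt n)$.*

**Proof** Walk down $\Gamma_m$ to a port, always taking an edge that leads to as many ports as possible. The number of ports ahead drops by a factor of at most $\beta$ at each node, so ports are left behind at no fewer than $\log_\beta m$ nodes. For any $L$, a large enough gadget therefore has edges $c_0,\dots,c_L$, in this order on one path, such that some port $\pi_i$ hangs off the path between $c_i$ and $c_{i+1}$.

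For $i<j$, let $e_{ij}$ be the segment played on the part of the gadget between $c_i$ and $c_j$, side branches included, with $t_0$ at all its ports. Let $h_{ij}$ be the same segment with a hole at $\pi_i$. By (2), $h_{ij}\leq e_{ij}$.

Color each pair $i<j$ by the classes of $e_{ij}$ and $h_{ij}$. For large $L$, Ramsey's theorem gives $3n+1$ indices all of whose pairs have the same color, represented by segments $e$ and $h$. Since $e_{ij}e_{jl}=e_{il}$, we have $ee\equiv e$. So $g=ehe$ satisfies $ege\equiv g$ and $g\leq e$.

Fill the $3n$ intervals between these indices according to the pattern $(ehe)^n$, and attach $t_0$ to all other ports of the gadget. This gives a transparent context $T$ with $n$ holes. The pattern $(ehe)^{n-1}eee$ gives a blocking context $N$ with $n-1$ holes. The two patterns are equivalent to $g^n$ and $g^{n-1}$.

If $n-1\geq 4kd+2$, then Lemmas 8 and 2 give $G(N)\equiv G(T)$, contrary to Theorem 6. Hence $n\leq 4kd+2\leq 4k^2+2$. The upper bound follows from Theorem 4 with $b=\lceil\sqrt n\,\rceil$. □

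With a bounded number of priorities, inverse roles therefore save at most a constant factor.

### 5.3 Monotonic and Positive Definitions

We now return to the concept $F_n(X)$ of Theorem 3. The next statement is about $\mu\mathcal{ALCQ}$ itself, and involves no encoding.

**Theorem 10** *The definition $X=_{def}F_n(X)$ has length $O(\log^2 n)$ and is monotonic in every interpretation. Every $\mu\mathcal{ALCQ}$ concept that denotes its greatest fixpoint in all interpretations has length $\Omega(n)$, even with numbers in binary. If inverse roles are allowed, the length is $\Omega(\sqrt n)$.*

**Proof** Length and monotonicity follow from Theorem 3. On the sibling encoding of a tree $t$, the operator $F_n(X)$ coincides with the operator $(\geq n\,R.X)$ on $t$. So any concept $C$ denoting its greatest fixpoint holds at the root exactly when $t$ is good.

In an encoded tree, each node has at most one neighbor along each role or inverse role. Put $C$ in negation normal form. Each number restriction can then be replaced by an existential restriction, a universal restriction, $\top$, or $\bot$. This yields a system expressing $D_n$ whose number of variables is linear in the length of $C$. Theorems 7 and 9 apply. □

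## 6. Discussion and Conclusion

The starting point of this work is Theorem 8 of (De Giacomo & Lenzerini, 1997). Theorem 7 shows that, on $D_n$, their way of counting uses the least possible number of equations. Theorem 9 shows that inverse roles, which they propose as an extension of the logic, leave the cost exponential in the binary length of $n$.

Binary numbers were later handled by Kupferman et al. (2002), and in the presence of inverse roles by Bonatti, Lutz, Murano, and Vardi (2008). Both obtain EXPTIME decision procedures from automata whose transitions count successors directly. These results are compatible with ours, because a reduction between satisfiability problems need not preserve models. For instance, $D_n$ is satisfiable exactly when a fresh concept $A$ is satisfiable in the short TBox $\{A\sqsubseteq F_n(A)\}$. Counting over binary encodings of finite trees has been studied in (Bárcenas, Genevès, Layaïda, & Schmitt, 2010; Bárcenas & Lavalle, 2014). We know of no earlier exponential lower bound for arbitrary truth-preserving translations of a single recursive number restriction. Counting the suffixes of a chain that a system must distinguish gives only a logarithmic bound on the number of variables.

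D'Agostino and Hollenberg (2000) proved that every monotonic mu-calculus formula is equivalent to a positive one, and Enqvist and Venema (2019) extended this to a family of logics that includes the graded mu-calculus. Theorem 10 shows that the passage can be expensive. It remains so even if we only ask for some concept with the same value as the fixpoint, without requiring an equivalent body.

Several of our tools are adapted from earlier work. The game $H$ uses the claims about return moves introduced by Walukiewicz (2001) for pushdown games, which are related to the annotations of Vardi (1998) for two-way automata. Lemma 2 is a form of the standard compositionality of parity games (see Watanabe, Eberhart, Asada, & Hasuo, 2021), and the use of Ramsey's theorem to find idempotents is classical. The main contribution is the combination of Lemma 5 and Theorem 6, which makes monotonicity arguments available for a translation of arbitrary form.

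Two questions remain open here. The first is how the bounds change when a gadget may contain several copies of each child, since our proofs use the fact that each child occupies one port. The second is the largest possible gap between monotonic and positive definitions. Theorem 10 uses one non-positive fixpoint, and we do not know how much more can be saved by nesting them.
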